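\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\normal}{{\mathcal N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}
\def\E{{\rm E}}
\def\Tr{{\rm Tr}}

\numberwithin{equation}{section}

\begin{document}
\title[A short proof for positive mean Gaussian matrices]
{A short proof of the limit law for the largest eigenvalue of positive mean
Gaussian matrices with summable covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15. Secondary 60B20.}
\keywords{Stationary Gaussian field, random matrices, largest eigenvalue,
Temple's inequality}

\begin{abstract}
Chakrabarty, Hazra and Podder considered the matrix obtained by symmetrizing a
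stationary Gaussian field with positive mean and absolutely summable covariance,
and showed that its centered largest eigenvalue has a normal limit. This note
derives their theorem from one identity of Temple type and a few moments of order
two and four. The argument needs no net, exponential tail bound, eigenvector
estimate or resolvent expansion. It also covers the case where the covariances
sum to zero, in which the limit is a constant.
\end{abstract}
\maketitle

\section{Introduction}
When the entries of a Wigner matrix are given a common positive mean, one
eigenvalue moves far away from the others, and its fluctuations are Gaussian. The
basic result is due to F\"uredi and Koml\'os \cite{FK}. Suppose that the entries
of an $N\times N$ symmetric matrix on and above the diagonal are independent and
uniformly bounded with mean $\mu>0$, and that those off the diagonal have
variance $\eta^2$. Then its largest eigenvalue obeys
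\begin{equation}\label{eq.FK}
\lambda_1-N\mu\Rightarrow\normal\left(\frac{\eta^2}{\mu},2\eta^2\right),
\quad N\to\infty\,.
\end{equation}
Chakrabarty, Hazra and Podder \cite{CHP} obtained the analogue of \eqref{eq.FK}
for a symmetrized stationary Gaussian field whose covariances are absolutely
summable with a non-zero sum. Banerjee, Mukherjee and Pal \cite{BMP} adapted the
method of \cite{FK} to Gaussian matrices in which all correlations between
distinct entries are $O(N^{-1-\varepsilon})$. That hypothesis excludes the fixed
correlations between nearby entries which \cite{CHP} allows.

The purpose of this note is to give a simpler proof of the theorem of \cite{CHP}.
Write $W$ for the centered matrix and $\one$ for the vector of ones. The original
proof is simplified in three places.
\begin{enumerate}
\item In \cite{CHP}, the top eigenvector is shown to align with $\one$, a
fixed-point equation for $\lambda_1$ is derived, and the resolvent in it is
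expanded with a third-order remainder. Here a single exact identity
(Lemma \ref{l1}) replaces these steps.
\item The identity requires only that $\|W\|=o_p(N)$. Therefore the bound
$\|W\|=O_p(\sqrt N)$, proved in \cite{CHP} with a net and exponential moments,
can be dropped. A crude estimate of $\E\,\Tr(W^4)$ suffices (Lemma \ref{l2}).
\item The concentration of $\one'W^2\one$ is obtained in \cite{CHP} from the
asymptotics of several sums over six indices, with details referred to an earlier
paper. Viewing it as the squared length of a Gaussian vector gives the variance
bound in one line (Lemma \ref{l3}).
\end{enumerate}

The ideas being combined are classical. Approximating $\lambda_1$ by means of the
row sums and their squares, and bounding $\|W\|$ by a trace, both occur in
\cite{FK}. Lemma \ref{l1} is a two-sided form of the inequality of Temple
\cite{Temple} and Kato \cite{Kato}, the other side being the variance bound of
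Bhatia and Davis \cite{BD}; see Remark \ref{r.temple}. The Kato--Temple
inequality was applied to the concentration of eigenvalues of random graphs by
Cape, Tang and Priebe \cite{CTP}, and it is among the tools in a recent study of
kernel matrices \cite{Aalipur}. The two limits of second moments in
Lemma \ref{l3} are computed essentially as in \cite{CHP}. No result of these
papers is assumed below.

\medskip\noindent
{\bf Outline:} Section \ref{sec:setup} describes the model and states the
theorem, which is proved in Section \ref{sec:proof}.

\section{The set-up}\label{sec:setup}
Fix $\theta>0$, and consider a real stationary Gaussian field
$(Z_{ij}:i,j\in\bbz)$ with
\[
\E(Z_{ij})=\theta\,,\qquad \Cov(Z_{ij},Z_{kl})=R(i-k,j-l)\,.
\]
Denote by $\lambda_1(A_N)$ the largest eigenvalue of the symmetric matrix
\[
A_N=\big(Z_{ij}+Z_{ji}\big)_{1\le i,j\le N}\,.
\]
Only one condition is placed on $R$.

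\medskip\noindent\textbf{Assumption.} The kernel $R$ satisfies
\begin{equation}\label{eq.sum}
\sum_{u,v\in\bbz}|R(u,v)|<\infty\,.
\end{equation}

The statement below is Theorem 2.1 of \cite{CHP}, without the additional
hypothesis $\sum_{u,v}R(u,v)\ne0$ made there. By convention, $\normal(\alpha,0)$
is the point mass at $\alpha$.

\begin{theorem}\label{t1}
If \eqref{eq.sum} holds, then
\[
\lambda_1(A_N)-2N\theta\Rightarrow\normal(\alpha,\sigma^2)\,,\quad N\to\infty\,,
\]
with
\[
\alpha=\frac1{2\theta}\sum_{u\in\bbz}\big(R(u,0)+R(0,u)\big)
\qquad\text{and}\qquad
\sigma^2=4\sum_{u,v\in\bbz}R(u,v)\,.
\]
\end{theorem}

\begin{remark}
When $\sigma^2=0$, the theorem says that $\lambda_1(A_N)-2N\theta\prob\alpha$,
and this constant need not vanish. For instance, if
$Z_{ij}=\theta+G_{ij}-G_{i+1,j}$ with $G_{ij}$ independent standard normal, then
$\sigma^2=0$ and $\alpha=1/\theta$. The limit $0$ stated for this case in
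\cite[Remark 2.1]{CHP} should thus read $\alpha$. The theorem of that paper is
not affected.
\end{remark}

\section{The proof}\label{sec:proof}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of
a matrix, and a prime denotes transpose. The indices $i,j,k,l$ run over
$\{1,\ldots,N\}$, and $u,v$ run over $\bbz$.

Two textbook facts will be used. Weyl's inequality
\cite[Corollary III.2.6]{Bhatia} says that the $k$-th largest eigenvalues of two
real symmetric matrices $A$ and $B$ differ by at most $\|A-B\|$. Wick's formula
\cite[Chapter 1]{MS} says that for centered jointly Gaussian $U_1,\ldots,U_4$,
\begin{align*}
\E(U_1U_2U_3U_4)&=\E(U_1U_2)\E(U_3U_4)+\E(U_1U_3)\E(U_2U_4)\\
&\qquad+\E(U_1U_4)\E(U_2U_3)\,.
\end{align*}
In particular, $\Cov(U_1^2,U_2^2)=2\,(\E(U_1U_2))^2$.

The first lemma is deterministic.

\begin{lemma}\label{l1}
Let $W$ be a real symmetric matrix, $e$ a unit vector and $m>0$. Put $\xi=e'We$,
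and let $\lambda_1$ be the largest eigenvalue of $A=mee'+W$. Then, for some
$\tau$ with $|\tau|\le\|W\|$,
\[
(\lambda_1-m-\xi)(m+\xi-\tau)=\|We\|^2-\xi^2\,.
\]
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\cdots\ge\lambda_N$ be the eigenvalues of $A$, with orthonormal
eigenvectors $x_1,\ldots,x_N$. Comparing $A$ with $mee'$ by Weyl's inequality
gives $|\lambda_k|\le\|W\|$ for $k\ge2$. Set $a=e'Ae=m+\xi$ and
$c_k=(\lambda_1-\lambda_k)(e'x_k)^2$, so that
\[
\sum_kc_k=\lambda_1-a\,,\qquad \sum_kc_k\lambda_k=\lambda_1a-\|Ae\|^2\,.
\]
The weights $c_k$ are non-negative and $c_1=0$. Hence the second sum is $\tau$
times the first, where $|\tau|\le\|W\|$; take $\tau=0$ if all the weights vanish.
Rearranged, this reads
\[
(\lambda_1-a)(a-\tau)=\|Ae\|^2-a^2\,.
\]
Since $Ae=me+We$, the right hand side equals $\|We\|^2-\xi^2$.
\end{proof}

From now on,
\[
e=N^{-1/2}\one\,,\qquad W=A_N-\E(A_N)=A_N-2N\theta\,ee'\,,\qquad \xi=e'We\,.
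\]
Put $\rho(u,v)=R(u,v)+R(v,u)$. The entries of $W$ are centered and jointly
Gaussian, with
\begin{equation}\label{eq.cov}
\E(W_{ij}W_{kl})=\rho(i-k,j-l)+\rho(i-l,j-k)\,.
\end{equation}
The constant $K=2\sum_{u,v}|\rho(u,v)|$ is finite by \eqref{eq.sum}, and
\eqref{eq.cov} gives
\begin{equation}\label{eq.K}
\sum_{k,l}|\E(W_{ij}W_{kl})|\le K\quad\text{for all }i,j\,.
\end{equation}

\begin{lemma}\label{l2}
As $N\to\infty$, $N^{-1}\|W\|\prob0$.
\end{lemma}

\begin{proof}
We have $\|W\|^4\le\Tr(W^4)=\sum_{i,j,k,l}W_{ij}W_{jk}W_{kl}W_{li}$. Apply Wick's
formula, and in each of its three products bound the second factor by $K$ in
absolute value. This yields
\[
\E\|W\|^4\le K\sum_{i,j,k,l}\Big(|\E(W_{ij}W_{jk})|+|\E(W_{ij}W_{kl})|
+|\E(W_{ij}W_{li})|\Big)\,.
\]
For fixed $i,j$, the sum over $k,l$ is at most $NK+K+NK$ by \eqref{eq.K}. Thus
$N^{-4}\E\|W\|^4\le3K^2/N\to0$.
\end{proof}

\begin{lemma}\label{l3}
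As $N\to\infty$,
\[
\xi\Rightarrow\normal(0,\sigma^2)\qquad\text{and}\qquad
N^{-1}\|We\|^2\prob2\theta\alpha\,.
\]
\end{lemma}

\begin{proof}
The number of pairs $(i,k)$ with $i-k=u$ is $Nf_N(u)$, where
$f_N(u)=\max(1-|u|/N,0)$ lies in $[0,1]$ and tends to $1$. The variable
$\xi=N^{-1}\sum_{i,j}W_{ij}$ is centered normal. The two terms of \eqref{eq.cov}
contribute equally to its variance, so dominated convergence gives
\[
\Var(\xi)=2\sum_{u,v}f_N(u)f_N(v)\rho(u,v)\to2\sum_{u,v}\rho(u,v)=\sigma^2\,.
\]
This proves the first claim.

The centered Gaussian vector $We$ has covariances
$C_{ik}=N^{-1}\sum_{j,l}\E(W_{ij}W_{kl})$. By \eqref{eq.cov},
\[
\frac1N\E\|We\|^2=\frac1N\sum_iC_{ii}
=\sum_vf_N(v)\rho(0,v)+\frac1{N^2}\sum_{i,j,l}\rho(i-l,j-i)\,.
\]
The first term on the right tends to $\sum_v\rho(0,v)=2\theta\alpha$. The second
is at most $K/N$ in absolute value, as is seen by summing over $j,l$ first.
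Finally, \eqref{eq.K} shows that $\sum_k|C_{ik}|\le K$ for each $i$, and hence,
by Wick's formula,
\[
\Var\left(N^{-1}\|We\|^2\right)=\frac2{N^2}\sum_{i,k}C_{ik}^2\le\frac{2K^2}N\,.
\]
Chebyshev's inequality now gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Apply Lemma \ref{l1} with $m=2N\theta$ and divide by $N$:
\[
\big(\lambda_1(A_N)-2N\theta-\xi\big)\left(2\theta+\frac{\xi-\tau}N\right)
=\frac{\|We\|^2}N-\frac{\xi^2}N\,,\qquad|\tau|\le\|W\|\,.
\]
By Lemmas \ref{l2} and \ref{l3}, the second factor on the left converges in
probability to $2\theta>0$, and the right hand side to $2\theta\alpha$. Therefore
\[
\lambda_1(A_N)-2N\theta-\xi\prob\alpha\,.
\]
As $\xi\Rightarrow\normal(0,\sigma^2)$, Slutsky's theorem finishes the proof.
\end{proof}

\begin{remark}\label{r.temple}
In the notation of Lemma \ref{l1} and its proof, the probability measure with
mass $(e'x_k)^2$ at $\lambda_k$ has mean $a$ and variance $s^2=\|We\|^2-\xi^2$.
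For $a>\|W\|$, the lemma amounts to
\[
\frac{s^2}{a+\|W\|}\le\lambda_1-a\le\frac{s^2}{a-\|W\|}\,.
\]
The upper bound is Temple's inequality \cite{Temple,Kato}. The lower bound is the
inequality of \cite{BD}, by which a law on $[p,q]$ with mean $a$ has variance at
most $(q-a)(a-p)$. The two bounds agree asymptotically as soon as $\|W\|/a\to0$.
This explains why the true order of $\|W\|$ plays no role in Theorem \ref{t1}.
\end{remark}

\end{document}
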